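\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ep}{\varepsilon}
\newcommand{\EL}{E_{\mathrm{D}}^{\mathrm{LOCC}}}
\newcommand{\EP}{E_{\mathrm{D}}^{\mathrm{PPT}}}
\newcommand{\ES}{\widetilde{E}_{\mathrm{PD}}^{\mathrm{PPT}}}

\begin{document}
\pagestyle{plain}

\title{Interpolated Rains entanglement and the failure of the minimum cut for GHZ distillation under PPT operations}
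\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that bipartite cuts do not determine, even approximately, the rate at which GHZ states can be distilled from a mixed state by operations that completely preserve the positivity of the partial transpose (PPT operations). For all integers $k\geq3$ and $\ell\geq1$, there is a $k$-partite state with $O(\ell)$ qubits per party, one copy of which yields $\ell$ perfect ebits across any chosen cut, but whose PPT GHZ rate is at most $2^{-k\ell}$. Its regularized genuine multipartite Rains entanglement and its conference key rate are at least $\ell$. The exponent $k\ell$ is optimal up to a constant factor.

The proof rests on a new measure, the interpolated Rains entanglement. It is a single-letter strong converse bound for every finite-dimensional state, it is a selective PPT monotone, and it never exceeds the Rains bound of any cut. For fixed $k$, it can be approximated by convex programs of polynomial size. We also obtain an exact regularized formula for the PPT GHZ rate, in which the minimum over cuts becomes a minimum over probability distributions on cuts. Finally, up to an arbitrarily small error, monotonicity is the only relation among the GHZ rates of the different groupings of the parties.
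\end{abstract}

\begin{IEEEkeywords}
GHZ distillation, Rains bound, PPT operations, minimum cut, strong converse, data hiding.
\end{IEEEkeywords}

\section{Introduction}

\textbf{Background and motivation}:
A basic question about a state shared by $k$ distant parties is how many GHZ states can be extracted per copy. If the parties are split into two groups, each GHZ state becomes an ebit. The rate is therefore at most the distillable entanglement across the weakest cut. For pure states, local operations and classical communication (LOCC) attain this minimum-cut bound within a factor of $k-1$~\cite{svw,how}. For mixed states, the standard way to obtain computable converses is to allow the larger class of PPT operations~\cite{rains,ishizaka}.

Murray, Bhattacharya, Cerezo, Lyu, and Wilde~\cite{gmre} introduced the genuine multipartite Rains entanglement (GMRE), a Rains bound that involves all cuts at once. Its feasible set is not closed under tensor products, and their asymptotic bound consequently requires regularization. Their sequel~\cite{flood} gives single-letter bounds, the smallest of which is the minimum over cuts of the bipartite Rains relative entropy.

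Other known converses bound the conference key rate as well~\cite{yang,das,sun}, or use correlations under separable measurements~\cite{shekhar}. Some of them beat the minimum cut under LOCC. For example, a triangle of Bell pairs has minimum cut $2$ and GHZ rate $3/2$~\cite{shekhar,sun}. That gap disappears under PPT operations (Remark~\ref{rem:triangle}). Two questions thus remain. Is the PPT GHZ rate simply the smallest of the bipartite PPT rates? If not, is there a single-letter Rains bound that detects the difference?

\textbf{Summary of contributions}:
We answer the first question negatively and the second affirmatively. We define the interpolated Rains entanglement $R_\star$ by decomposing an operator into Hermitian pieces, which need not be positive, and charging each piece a geometric mean of the trace norms of its partial transposes. For fixed weights in the mean, the feasible set is closed under tensor products. As a result, $R_\star$ is a single-letter strong converse bound, also for probabilistic distillation (Theorem~\ref{thm:converse}). We then give a regularized formula for the PPT GHZ rate of every finite-dimensional state (Theorem~\ref{thm:exact}). This rate is positive exactly when no cut is PPT (Proposition~\ref{prop:lower}).

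Our main result, Theorem~\ref{thm:main}, gives states of any $k\geq3$ parties, with at most $277\ell$ qubits each, that have $\ell$ ebits across every cut and $R_\star\leq2^{-k\ell}$. On these states the regularized GMRE, every bipartite converse, and every converse for conference key are at least $\ell$. The scaling is the worst possible, because every state of this size with $\ell$ ebits across every cut has PPT GHZ rate at least $2^{-279k\ell}$. Theorem~\ref{thm:cone} shows that, with unrestricted local dimensions, every nonnegative monotone function on groupings of the parties is arbitrarily close to the GHZ rates of some state. We end by approximating $R_\star$ using semi-definite constraints.

Several ingredients come from earlier work. Our norm is of the type used in the $J$-method of real interpolation~\cite{sparr}. Our examples are private states~\cite{hhho,augusiak} whose phase is stored in eigenvalues of swap operators. Eggeling and Werner~\cite{ew} used such operators to hide a classical bit from prescribed groupings of parties. Partial transposition was used to limit what relays can do with data-hiding states in~\cite{repeater}. Theorem~\ref{thm:exact} and Proposition~\ref{prop:lower} extend bipartite results of Lami~\cite{lami} and of Eggeling \emph{et al.}~\cite{evww}. Lami also used complex interpolation to show that the bipartite PPT rate can be below the regularized Rains bound. The gap found here has a different origin, since the ebits across each cut are distilled exactly from one copy.

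\section{Preliminaries}

All Hilbert spaces are finite dimensional, and logarithms are base two. We write $\Delta$ for the total dimension of a $k$-partite system and $\mc{B}$ for the set of its $M=2^{k-1}-1$ bipartitions, or cuts. For $m\in\mc{B}$, the map $T_m$ transposes the side of $m$ that does not contain the first party. It is self-inverse, self-adjoint, and trace preserving. It also preserves the Hilbert--Schmidt norm, so that
\begin{equation}\label{eq:norms}
\norm{T_m(Y)}_\infty\leq\norm{Y}_2\leq\norm{T_m(Y)}_1\leq\sqrt{\Delta}\,\norm{Y}_2 .
\end{equation}
A \emph{test} is an operator $X$ with $0\leq X\leq I$.

The GHZ state is $\Phi^d\coloneqq\frac1d\sum_{a,b=0}^{d-1}\op{a}{b}^{\otimes k}$. Let $\Pi_m$ project onto the $d^2$ basis strings that are constant on each side of $m$. The operator $d\,T_m(\Phi^d)$ exchanges the two values in such a string and annihilates all other strings. Hence
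\begin{equation}\label{eq:ghz}
|T_m(\Phi^d)|=\Pi_m/d .
\end{equation}

As in~\cite{gmre,ishizaka}, a \emph{selective PPT operation} is a finite tuple $(\mc{P}_x)_x$ such that $\mc{P}_x$ and $T_m\circ\mc{P}_x\circ T_m$ are completely positive for all $x$ and $m$, and $\sum_x\mc{P}_x$ preserves the trace. A \emph{PPT channel} is such an operation with one outcome. Every LOCC channel is a PPT channel.

The rate $\EP(\rho)$ is the supremum of the $s\geq0$ for which there are PPT channels $\Lambda_n$ with $\Tr[\Phi^{\lceil2^{ns}\rceil}\Lambda_n(\rho^{\otimes n})]\to1$. The rate $\EL(\rho)$ is defined in the same way with LOCC channels. For probabilistic distillation~\cite{eisertwilde,gmre}, let $E^\ep_{\mathrm{PD}}(\rho)$ be the supremum of $p\log d$ over selective PPT operations having an outcome of probability $p$ whose conditional state has fidelity at least $1-\ep$ with $\Phi^d$. The strong converse rate is
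\begin{equation}
\ES(\rho)\coloneqq\sup_{\ep\in(0,1)}\limsup_{n\to\infty}\frac1nE^\ep_{\mathrm{PD}}(\rho^{\otimes n}),
\end{equation}
and $\EL\leq\EP\leq\ES$.

A \emph{grouping} $P$ is a partition of the parties into at least two blocks. An extra argument $P$, as in $\EP(\rho;P)$, means that each block is treated as one party. If $Q$ is obtained by merging blocks of $P$, we write $P\preceq Q$. In that case, an operation allowed for $P$ is allowed for $Q$, and a GHZ state for $P$ converts locally into one for $Q$. All three rates are therefore monotone in the grouping. In particular,
\begin{equation}\label{eq:mincut}
\EP(\rho)\leq\min_{m\in\mc{B}}\EP(\rho;m).
\end{equation}

We write $D$ for the quantum relative entropy and $\widetilde D_\alpha$ for the sandwiched R\'enyi relative entropy. Both are additive on tensor products, and $\widetilde D_\alpha\to D$ as $\alpha\downarrow1$~\cite{mdsft,wwy}. For $\alpha>1$, data processing~\cite{franklieb} under the measurement $(X,I-X)$ gives
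\begin{equation}\label{eq:renyi}
\widetilde D_\alpha(\rho\|\tau)\geq\frac{\alpha}{\alpha-1}\log\Tr[X\rho]-\log\Tr[X\tau]
\end{equation}
for every $\tau\geq0$ and every test $X$ with $\Tr[X\rho]>0$.

The Rains relative entropy across $m$ is the infimum of $D(\rho\|\tau)$ over $\tau\geq0$ with $\norm{T_m(\tau)}_1\leq1$~\cite{rains,admvw}. By~\cite[Theorem~1]{gmre}, the GMRE $R(\rho)$ is the infimum of $D(\rho\|\tau)$ over
\begin{equation}\label{eq:gmre}
\tau=\sum_m\tau_m,\qquad\tau_m\geq0,\qquad\sum_m\norm{T_m(\tau_m)}_1\leq1 .
\end{equation}

\section{Interpolated Rains entanglement definition}

Let $\theta=(\theta_m)_{m\in\mc{B}}$ be a probability distribution on cuts. For Hermitian $Y$, set
\begin{align}
N_\theta(Y)&\coloneqq\prod_m\norm{T_m(Y)}_1^{\theta_m},\\
\norm{Y}_\theta&\coloneqq\inf\Big\{\sum_jN_\theta(Y_j):Y=\sum_jY_j\Big\},
\end{align}
where the infimum runs over finite decompositions into Hermitian operators. The second quantity is homogeneous and subadditive. It is at least $\norm{Y}_2$ by~\eqref{eq:norms}, so it is a norm.

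\begin{definition}
Let $\mc{T}_\theta\coloneqq\{\tau\geq0:\norm{\tau}_\theta\leq1\}$. The interpolated Rains entanglement of $\rho$ is
\begin{equation}
R_\star(\rho)\coloneqq\inf_\theta R_\theta(\rho),\qquad
R_\theta(\rho)\coloneqq\inf_{\tau\in\mc{T}_\theta}D(\rho\|\tau).
\end{equation}
\end{definition}

If $\theta$ is concentrated on $m$, then $\norm{Y}_\theta=\norm{T_m(Y)}_1$. Thus $R_\star$ is at most the Rains relative entropy across any cut. Choosing $\tau=\rho/\norm{\rho}_\theta$ gives
\begin{equation}\label{eq:logneg}
R_\theta(\rho)\leq\log\norm{\rho}_\theta .
\end{equation}

\begin{lemma}\label{lem:norm}
Let $X$, $Y$, and $Y'$ be Hermitian $k$-partite operators, and let $(\mc{P}_x)_x$ be a selective PPT operation. Then
\begin{enumerate}[(a)]
\item $|\Tr[XY]|\leq\norm{Y}_\theta\prod_m\norm{T_m(X)}_\infty^{\theta_m}$;
\item $\norm{Y\otimes Y'}_\theta\leq\norm{Y}_\theta\norm{Y'}_\theta$;
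\item $\sum_x\norm{\mc{P}_x(Y)}_\theta\leq\norm{Y}_\theta$.
\end{enumerate}
In particular, $\Tr[Y]\leq\norm{Y}_\theta$ and $\Tr[\Phi^dY]\leq\norm{Y}_\theta/d$.
\end{lemma}

\begin{proof}
Fix decompositions $Y=\sum_jY_j$ and $Y'=\sum_iY_i'$. In each part we bound the individual terms, sum, and take the infimum over decompositions.

For (a), every cut gives
\[
|\Tr[XY_j]|\leq\norm{T_m(X)}_\infty\norm{T_m(Y_j)}_1 .
\]
Take the geometric mean of these inequalities with weights $\theta_m$. For (b), use $N_\theta(Y_j\otimes Y_i')=N_\theta(Y_j)N_\theta(Y_i')$.

For (c), the maps $T_m\circ\mc{P}_x\circ T_m$ are positive and their sum preserves the trace. Applying them to the positive and negative parts of $T_m(Y_j)$ gives, as in~\cite{plenio},
\[
\sum_x\norm{T_m(\mc{P}_x(Y_j))}_1\leq\norm{T_m(Y_j)}_1 .
\]
H\"older's inequality for the sum over $x$ then yields
\begin{align*}
\sum_xN_\theta(\mc{P}_x(Y_j))
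&\leq\prod_m\Big(\sum_x\norm{T_m(\mc{P}_x(Y_j))}_1\Big)^{\theta_m}\\
&\leq N_\theta(Y_j).
\end{align*}
The last two claims follow from (a) with $X=I$ and with $X=\Phi^d$, using~\eqref{eq:ghz}.
\end{proof}

\section{Subadditivity and selective PPT monotonicity}

\begin{theorem}\label{thm:properties}
For each $\theta$, the function $R_\theta$ is nonnegative, convex, and subadditive under tensor products. Let $(\mc{P}_x)_x$ be a selective PPT operation, and write $\mc{P}_x(\rho)=p_x\rho_x$ with $\rho_x$ a state. Then
\begin{equation}\label{eq:monotone}
R_\theta(\rho)\geq\sum_{x:p_x>0}p_xR_\theta(\rho_x).
\end{equation}
The inequality~\eqref{eq:monotone} also holds for $R_\star$.
\end{theorem}

\begin{proof}
Elements of $\mc{T}_\theta$ have trace at most one, which gives nonnegativity. Convexity follows because $\mc{T}_\theta$ is convex and $D$ is jointly convex. Subadditivity follows from Lemma~\ref{lem:norm}(b).

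For~\eqref{eq:monotone} we adapt the argument of~\cite{eisertwilde}. Take $\tau\in\mc{T}_\theta$ with $D(\rho\|\tau)<\infty$, and put $q_x\coloneqq\norm{\mc{P}_x(\tau)}_\theta$. Then $\sum_xq_x\leq1$ by Lemma~\ref{lem:norm}(c). If $p_x>0$, then $q_x>0$ and $\tau_x\coloneqq\mc{P}_x(\tau)/q_x\in\mc{T}_\theta$. Data processing under the channel $\sum_x\op{x}{x}\otimes\mc{P}_x(\cdot)$ gives
\[
D(\rho\|\tau)\geq\sum_{x:p_x>0}p_x\log\frac{p_x}{q_x}+\sum_{x:p_x>0}p_xD(\rho_x\|\tau_x).
\]
The first sum is nonnegative, and $D(\rho_x\|\tau_x)\geq R_\theta(\rho_x)$. This proves~\eqref{eq:monotone}. For $R_\star$, use $R_\theta(\rho_x)\geq R_\star(\rho_x)$ on the right and take the infimum over $\theta$ on the left.
\end{proof}

\section{Single-letter upper bound on GHZ-distillable entanglement}

\begin{theorem}\label{thm:converse}
Every $k$-partite state $\rho$ satisfies
\begin{equation}
\ES(\rho)\leq R_\star(\rho).
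\end{equation}
\end{theorem}

\begin{proof}
Fix $\theta$, $\alpha>1$, and $\tau\in\mc{T}_\theta$ with $D(\rho\|\tau)<\infty$. Let $\mc{P}$ be the successful branch of a protocol on $n$ copies, with probability $p>0$ and conditional fidelity at least $1-\ep$. The test $X\coloneqq\mc{P}^\dagger(\Phi^d)$ satisfies $\Tr[X\rho^{\otimes n}]\geq p(1-\ep)$. By Lemma~\ref{lem:norm},
\[
\Tr[X\tau^{\otimes n}]\leq\frac{\norm{\mc{P}(\tau^{\otimes n})}_\theta}{d}\leq\frac{\norm{\tau}_\theta^n}{d}\leq\frac1d .
\]
It follows from~\eqref{eq:renyi} that
\[
\log d\leq n\widetilde D_\alpha(\rho\|\tau)+\frac{\alpha}{\alpha-1}\log\frac{1}{p(1-\ep)} .
\]
Multiply by $p$, and use $p\log(1/p)\leq1$ and $\widetilde D_\alpha(\rho\|\tau)\geq0$. This gives
\[
E^\ep_{\mathrm{PD}}(\rho^{\otimes n})\leq n\widetilde D_\alpha(\rho\|\tau)+\frac{\alpha}{\alpha-1}\log\frac{2}{1-\ep}.
\]
Divide by $n$, let $n\to\infty$ and then $\alpha\downarrow1$, and optimize over $\tau$ and $\theta$.
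\end{proof}

\section{Exact rate of GHZ distillation under PPT operations}

Distributions on cuts also describe the exact rate. Define
\begin{equation}
L_\theta(\rho)\coloneqq\sup_{(E_j)_j}\sum_{j:p_j>0}p_j\log\frac{p_j}{\prod_m\norm{T_m(E_j)}_\infty^{\theta_m}},
\end{equation}
where $(E_j)_j$ ranges over all finite POVMs and $p_j\coloneqq\Tr[E_j\rho]$. Let $L^\infty_\theta(\rho)\coloneqq\sup_n\frac1nL_\theta(\rho^{\otimes n})$. When $\theta$ is concentrated on $m$, Lami~\cite[Theorem~1]{lami} proved that $L_\theta^\infty(\rho)=\EP(\rho;m)$.

\begin{theorem}\label{thm:exact}
Every $k$-partite state $\rho$ satisfies
\begin{equation}\label{eq:exact}
\EP(\rho)=\min_\theta L_\theta^\infty(\rho).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Thus~\eqref{eq:mincut} is an equality exactly when the minimum in~\eqref{eq:exact} is attained at a single cut.

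\begin{remark}\label{rem:triangle}
The triangle $\psi$ of Bell pairs has $\norm{T_m(\psi)}_\infty=1/4$ for each cut. The POVM $(\psi,I-\psi)$ gives $L_\theta(\psi)\geq2$ for all $\theta$, so $\EP(\psi)$ equals the minimum cut $2$.
\end{remark}

The individual cuts always determine whether the rate is zero.

\begin{proposition}\label{prop:lower}
Let $\nu\coloneqq\min_m(\norm{T_m(\rho)}_1-1)/2$ be the smallest negativity of $\rho$. Then
\begin{equation}
\EP(\rho)\geq\frac{\nu^2}{2^k\Delta}.
\end{equation}
Consequently, each of $\EP(\rho)$ and $R_\star(\rho)$ vanishes if and only if $T_m(\rho)\geq0$ for some cut $m$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Separation from the minimum cut and the GMRE}

Give each party a \emph{core} of $\ell$ qubits, with basis indexed by $\FF_2^\ell$. For $u\in\FF_2^\ell$, define the Hermitian operator
\begin{equation}
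\chi_u\coloneqq2^{-\ell}\sum_{a\in\FF_2^\ell}\op{a+u}{a}^{\otimes k}.
\end{equation}
The matrix $2^\ell T_m(\chi_u)$ has $2^\ell$ entries equal to one, in distinct rows and columns, and all other entries zero. Hence $\norm{T_m(\chi_u)}_1=1$ for every cut.

We also use the swap $F$ of two $q$-dimensional registers. It has trace $q$ and trace norm $q^2$, and it is unchanged when both registers are transposed. Transposing only one register gives $q$ times a rank-one projector, which has trace norm $q$.

\subsection{A twelve-qubit example}

Take $k=3$ and $\ell=1$, so that $\Phi_\pm\coloneqq\chi_0\pm\chi_1$ are GHZ states of opposite phase. Give each party another register of dimension $q\geq3$. Let $\rho$ be proportional to
\[
\Phi_+\otimes\Pi_{\mathrm{sym}}+\Phi_-\otimes\Pi_{\mathrm{anti}},
\]
where the projectors are onto the totally symmetric and totally antisymmetric subspaces. Any two parties acting together learn the phase by measuring their swap. So one ebit can be distilled across any cut.

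Let $V=F_{12}F_{23}$ be a cyclic shift. Expanding the projectors gives
\[
\rho=\frac{\chi_0\otimes(I+V+V^\dagger)+\chi_1\otimes(F_{12}+F_{23}+F_{13})}{q^3+2q}.
\]
Transposing the first register of $V$ gives $q$ times a rank-$q$ projector times $F_{23}$. By cyclic symmetry, $\norm{T_m(V)}_1=q^2$ for every cut. The three partial transposes of $F_{ij}$ have trace norms $q^2$, $q^2$, and $q^3$. For uniform $\theta$, the bound~\eqref{eq:logneg} therefore yields
\begin{equation}
R_\star(\rho)\leq\log\frac{q^3+2q^2+3q^{7/3}}{q^3+2q}=O(q^{-2/3}).
\end{equation}
For $q=8$, the bound is $\log(64/33)<1$. Thus~\eqref{eq:mincut} is already strict with four qubits per party. Every cut leaves one swap term large, while every swap term is small in geometric mean.

\subsection{States from linear codes}

Let $\mc{E}$ be the edge set of a loopless multigraph on the parties. Each edge $e$ carries two $q$-dimensional registers, one at each endpoint, with swap $F_e$. For $c\in\FF_2^{\mc{E}}$, put
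\[
F^c\coloneqq\bigotimes_{e\in\mc{E}}F_e^{c_e},\qquad\phi_c\coloneqq q^{-2|\mc{E}|}F^c .
\]
Let $|c|$ be the Hamming weight of $c$. For a grouping $P$, let $|c|_P$ count the edges in the support of $c$ that join different blocks. Then
\begin{equation}\label{eq:swapnorm}
\Tr[\phi_c]=q^{-|c|},\qquad\norm{T_m(\phi_c)}_1=q^{-|c|_m}.
\end{equation}

For a linear subspace $C\subseteq\FF_2^\ell\times\FF_2^{\mc{E}}$, define
\begin{equation}\label{eq:codestate}
\rho_C\coloneqq\frac1Z\sum_{(u,c)\in C}\chi_u\otimes\phi_c,\qquad
Z\coloneqq\sum_{(0,c)\in C}q^{-|c|}\geq1 .
\end{equation}
To see that this is a state, let $S_u\ket{a}\coloneqq\ket{a+u}$. The unitaries $S_u^{\otimes k}\otimes F^c$ form a representation of $C$, and they preserve the subspace on which all cores have the same value. The sum in~\eqref{eq:codestate} is a positive multiple of the projector onto the invariant vectors in that subspace, and its trace is $Z$.

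For a grouping $P$, let $C_P\coloneqq\{(u,c)\in C:|c|_P=0\}$. Let $U_P\subseteq\FF_2^\ell$ be the projection of $C_P$ onto the first component, and put $\ell_P\coloneqq\dim U_P$.

\begin{lemma}\label{lem:code}
For every grouping $P$, the blocks of $P$ can convert one copy of $\rho_C$ into $\ell_P$ perfect qubit GHZ states by deterministic LOCC. If $\theta$ is uniform on the cuts of $P$, then
\begin{equation}\label{eq:enumerator}
R_\theta(\rho_C;P)\leq\log\Big(2^{\ell_P}+\sum_{(u,c)\in C\setminus C_P}q^{-|c|_P/2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By applying the same invertible linear relabeling to every core, we may assume that $U_P$ is spanned by the first $\ell_P$ unit vectors $u_1,\ldots,u_{\ell_P}$. Each block measures the swaps of the edges inside it and announces the results. These measurements commute with the support projector of $\rho_C$. For $i\leq\ell_P$, choose $(u_i,c)\in C_P$. The results determine the eigenvalue of $F^c$, and hence that of $S_{u_i}^{\otimes k}$. The $i$th core qubits are therefore in the state $(\ket{0}^{\otimes k}\pm\ket{1}^{\otimes k})/\sqrt2$ with a known sign. Local unitaries correct the sign and compress each block's share to one qubit.

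For~\eqref{eq:enumerator}, first collect the terms of~\eqref{eq:codestate} that belong to $C_P$. For $u\in U_P$, set
\[
B_u\coloneqq\sum_{c:(u,c)\in C_P}\phi_c .
\]
The operator $B_0$ is a positive multiple of a projector, and $\Tr[B_0]\leq Z$. We have $B_u=F^cB_0$ for any $(u,c)\in C_P$, so $\norm{B_u}_1\leq Z$. No cut $m$ of $P$ splits a swap occurring in $B_u$, so $T_m(B_u)=B_u$. Thus $N_\theta(\chi_u\otimes B_u)\leq Z$ for each of the $2^{\ell_P}$ values of $u$.

If $P$ has $b$ blocks, two given blocks are separated by $2^{b-2}$ of its $2^{b-1}-1$ cuts. By~\eqref{eq:swapnorm}, each remaining term satisfies
\begin{equation}\label{eq:half}
N_\theta(\chi_u\otimes\phi_c)=q^{-\sum_m\theta_m|c|_m}\leq q^{-|c|_P/2}.
\end{equation}
Add these estimates, divide by $Z\geq1$, and apply~\eqref{eq:logneg}.
\end{proof}

\subsection{A separation of optimal order}

\begin{theorem}\label{thm:main}
For all integers $k\geq3$ and $\ell\geq1$, there is a $k$-partite state $\rho$, with at most $277\ell$ qubits per party, that has the following properties.
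\begin{enumerate}[(a)]
\item For every cut, one copy of $\rho$ yields $\ell$ perfect ebits by deterministic LOCC across that cut.
\item The GMRE satisfies $R(\rho^{\otimes n})\geq n\ell$ for all $n$.
\item Local measurements on one copy give all parties the same $\ell$ uniform bits, independent of any purifying system.
\item $\ES(\rho)\leq R_\star(\rho)\leq2^{-k\ell}$.
\end{enumerate}
Conversely, every $k$-partite state $\omega$ with at most $277\ell$ qubits per party and $\min_m\EP(\omega;m)\geq1$ satisfies $\EP(\omega)\geq2^{-279k\ell}$.
\end{theorem}

\begin{proof}
Choose $t\coloneqq\lfloor k/3\rfloor$ disjoint triples of parties, and note that $k\leq5t$. Within each triple, join every pair by $w\coloneqq23\ell$ parallel edges. Take $q=64$. Then $|\mc{E}|=3tw$, and each party holds at most $\ell+12w=277\ell$ qubits.

A \emph{transversal} is obtained by choosing one pair from each triple and taking the $tw$ edges that join the chosen pairs. There are $3^t$ transversals. Any cut puts two members of each triple on the same side, so it leaves some transversal entirely uncut.

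Let $s\coloneqq tw-2t-1$, which exceeds $\ell$. Choose a uniformly random binary matrix $H$ with $s$ rows and with columns indexed by $\mc{E}$. Define
\[
C\coloneqq\{(u,c):Hc=(u,0^{s-\ell})\},\qquad
W\coloneqq\sum_{\substack{(u,c)\in C\\c\neq0}}8^{-|c|}.
\]
The columns of a fixed transversal have rank less than $s$ with probability at most $2^{s-tw}$, by a union bound over nonzero combinations of rows. Hence some transversal has deficient rank with probability at most $3^t2^{-2t-1}\leq3/8$.

For $c\neq0$, the vector $Hc$ is uniform, and $u$ is determined by $c$. Since $3\log(9/8)<0.51$,
\[
\mathbb{E}[W]\leq2^{\ell-s}(9/8)^{3tw}\leq2^{\ell+2t+1-0.49tw}.
\]
By Markov's inequality, $W\leq2\mathbb{E}[W]$ with probability at least $1/2$. We can therefore fix $H$ such that every transversal has rank $s$ and
\begin{equation}\label{eq:W}
W\leq2^{\ell+2t+2-11t\ell}\leq2^{-k\ell-1}.
\end{equation}
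Here we used $0.49w\geq11\ell$ and $\ell+2t+3+k\ell\leq11t\ell$. Set $\rho\coloneqq\rho_C$.

\emph{Proof of (a).} Given a cut $m$, choose a transversal that it leaves uncut. For every $u$, the rank condition provides a vector $c$ supported on this transversal with $(u,c)\in C$. Thus $\ell_m=\ell$, and Lemma~\ref{lem:code} applies.

\emph{Proof of (b).} Let $\Lambda_m$ apply the protocol of (a) to $n$ copies, and let $X_m$ be the image under $\Lambda_m^\dagger$ of the projector onto $n\ell$ ebits. The map $(T_m\circ\Lambda_m\circ T_m)^\dagger$ is positive and unital, so $\norm{T_m(X_m)}_\infty\leq2^{-n\ell}$. The test $X_m$ accepts $\rho^{\otimes n}$ with certainty, so $X_m\geq\Pi$, where $\Pi$ is the support projector of $\rho^{\otimes n}$. For $\tau$ as in~\eqref{eq:gmre}, positivity of each $\tau_m$ gives
\[
\Tr[\Pi\tau]\leq\sum_m\Tr[X_m\tau_m]\leq2^{-n\ell}\sum_m\norm{T_m(\tau_m)}_1\leq2^{-n\ell}.
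\]
Applying~\eqref{eq:renyi} with the test $\Pi$ and letting $\alpha\downarrow1$ gives $D(\rho^{\otimes n}\|\tau)\geq n\ell$.

\emph{Proof of (c).} Measuring the cores in the standard basis gives a common value $a$. For every $u$ there is some $(u,c)\in C$. The unitary $S_u^{\otimes k}\otimes F^c$ fixes any purification of $\rho$, acts trivially on the purifying system, and shifts $a$ by $u$. The unnormalized state of the purifying system conditioned on $a$ is therefore the same for all $a$.

\emph{Proof of (d).} For the grouping into single parties, $|c|_P=|c|$ and $C_P=\{(0,0)\}$. Theorem~\ref{thm:converse}, Lemma~\ref{lem:code}, and~\eqref{eq:W} give
\[
\ES(\rho)\leq R_\star(\rho)\leq\log(1+W)\leq2^{-k\ell}.
\]

For the last assertion, $\log\norm{T_m(\omega)}_1\geq\EP(\omega;m)\geq1$ for every cut, by Theorem~\ref{thm:converse} and~\eqref{eq:logneg} for two parties. Thus $\nu\geq1/2$, and Proposition~\ref{prop:lower} gives
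\[
\EP(\omega)\geq2^{-277k\ell-k-2}\geq2^{-279k\ell}.\qedhere
\]
\end{proof}

\begin{remark}
The GMRE is the smallest of the four measures in~\cite{flood}, so (b) applies to all of them. The proof of (c) applies to every state supported within the support of $\rho^{\otimes n}$. Together with~\cite[Lemma~3.4]{shekhar}, this shows that the regularized monotone of that paper is also at least $\ell$ on $\rho$.
\end{remark}

\begin{remark}
From the same state, no two parties can distill ebits at a rate above $2^{-k\ell}$, even by PPT operations and with the help of all the others. To see this, take $\theta$ uniform on the cuts that separate the two parties. Lemma~\ref{lem:norm}(a) then applies to a maximally entangled target of rank $d$ with the same factor $1/d$, so the proof of Theorem~\ref{thm:converse} is unchanged. Every edge is still cut with probability at least $1/2$, so~\eqref{eq:half} holds as well.
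\end{remark}

\subsection{GHZ rates of all groupings}

Call a function $f$ on groupings \emph{monotone} if $P\preceq Q$ implies $f(P)\leq f(Q)$.

\begin{theorem}\label{thm:cone}
Let $f$ be a nonnegative monotone function on the groupings of $k$ parties, and let $\ep>0$. There is a finite-dimensional state $\rho$ such that, for every grouping $P$,
\begin{equation}
f(P)\leq\EL(\rho;P)\leq R_\star(\rho;P)\leq f(P)+\ep .
\end{equation}
Consequently, for each $E\in\{\EL,\EP,\ES\}$, the closure of the set of vectors $(E(\rho;P))_P$ is the cone of nonnegative monotone functions.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

\section{Semi-definite constraints for the interpolated Rains entanglement}

Fix $\delta\in(0,1]$, let $K\coloneqq\lceil\log\sqrt\Delta/\log(1+\delta)\rceil$, and consider the grid
\[
G\coloneqq\{1,1+\delta,\ldots,(1+\delta)^K\}^{\mc{B}}.
\]
Let $\mc{T}_{\theta,\delta}$ consist of the operators $\tau=\sum_{g\in G}Y_g\geq0$ for which there are $Y^\pm_{g,m}\geq0$ and numbers $z_g\geq0$ satisfying, for all $g$ and $m$,
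\begin{equation}\label{eq:sdp}
\begin{gathered}
T_m(Y_g)=Y^+_{g,m}-Y^-_{g,m},\\
\Tr[Y^+_{g,m}+Y^-_{g,m}]\leq z_gg_m,\qquad
\sum_{g\in G}z_g\prod_mg_m^{\theta_m}\leq1 .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:sdp}
For every state $\rho$ and all $\theta$ and $\theta'$,
\begin{gather}
R_\theta(\rho)\leq\inf_{\tau\in\mc{T}_{\theta,\delta}}D(\rho\|\tau)\leq R_\theta(\rho)+\log(1+\delta),\label{eq:approx}\\
|R_\theta(\rho)-R_{\theta'}(\rho)|\leq\tfrac14\norm{\theta-\theta'}_1\log\Delta .\label{eq:lipschitz}
\end{gather}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sdp}.
\end{proof}

By~\eqref{eq:lipschitz}, it suffices to search over a finite net of distributions $\theta$. For fixed $k$, this approximates $R_\star$ from above within $O(\delta)$ by relative entropy programs whose number and size are polynomial in $\Delta$ and $1/\delta$. The methods of~\cite{fsp} apply to these programs. The size of the grid $G$ is doubly exponential in $k$.

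\section{Conclusion}

Under PPT operations, the bipartite cuts of a state determine whether GHZ states can be distilled from it. They can overestimate the rate by a factor exponential in the total number of qubits, and so can the regularized GMRE. The interpolated Rains entanglement detects this loss from a single copy, and it is tight within an arbitrarily small error on the states of Theorem~\ref{thm:cone}.

It is not tight for all states, since for two parties it equals the Rains relative entropy, which can exceed the PPT rate~\cite{lami}. We have not optimized the constants in Theorem~\ref{thm:main}, and we do not know whether~\eqref{eq:mincut} can be strict for three qubits.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We first relate PPT channels to tests, in analogy with the bipartite construction of Rains~\cite{rains}.

\begin{lemma}\label{lem:test}
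If $\Lambda$ is a PPT channel, then $X=\Lambda^\dagger(\Phi^d)$ is a test with $\norm{T_m(X)}_\infty\leq1/d$ for all $m$. Conversely, if a test $X$ satisfies $\norm{T_m(X)}_\infty\leq1/(Md+1)$ for all $m$, then there is a PPT channel $\Lambda$ with $\Lambda^\dagger(\Phi^d)\geq X$.
\end{lemma}

\begin{proof}
For the first claim, $T_m(X)$ is the image of $T_m(\Phi^d)$ under the positive unital map $(T_m\circ\Lambda\circ T_m)^\dagger$. Now use~\eqref{eq:ghz}.

For the second claim, define the diagonal state $\sigma\coloneqq\frac{1}{Md^2}\sum_m\Pi_m$ and the channel
\[
\Lambda(\omega)\coloneqq\Tr[X\omega]\,\Phi^d+\Tr[(I-X)\omega]\,\sigma .
\]
Then $\Lambda^\dagger(\Phi^d)\geq X$. Fix $m$, let $A$ be the full transpose of $T_m(X)$, and put $\gamma\coloneqq1/(Md+1)$. The Choi operator of $T_m\circ\Lambda\circ T_m$ is
\[
A\otimes T_m(\Phi^d)+(I-A)\otimes\sigma .
\]
Since $\norm{A}_\infty\leq\gamma$ and $\sigma\geq\Pi_m/(Md^2)$, it is bounded from below by
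\[
\Big(-\frac{\gamma}{d}+\frac{1-\gamma}{Md^2}\Big)I\otimes\Pi_m=0 .
\]
Hence $\Lambda$ is a PPT channel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\mc{R}\subseteq\mathbb{R}^{\mc{B}}$ be the set of vectors $r$ for which there are tests $X_n$ on $n$ copies with
\[
\Tr[X_n\rho^{\otimes n}]\to1,\qquad\norm{T_m(X_n)}_\infty\leq2^{-nr_m+o(n)}
\]
for all $m$. Negative coordinates are allowed. This set contains zero. It is convex, because we may apply two tests to complementary fractions of the copies and take their tensor product. Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:region}
\EP(\rho)=\sup_{r\in\mc{R}}\min_mr_m .
\end{equation}
The function $(\theta,r)\mapsto\theta\cdot r$ is bilinear, and the set of distributions $\theta$ is compact and convex. The minimax theorem~\cite{sion} therefore gives
\[
\EP(\rho)=\sup_{r\in\mc{R}}\min_\theta\theta\cdot r=\min_\theta\sup_{r\in\mc{R}}\theta\cdot r .
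\]
It remains to show that $\sup_{r\in\mc{R}}\theta\cdot r=L^\infty_\theta(\rho)$. This step follows the bipartite argument of~\cite{lami}.

Fix a POVM $(E_j)_j$ on $b$ copies, with outcome distribution $p$. Apply it to $N=\lfloor n/b\rfloor$ disjoint blocks of copies, ignoring any remainder. Let $X_n$ accept if only outcomes with $p_j>0$ occur and every empirical frequency is within $N^{-1/3}$ of $p_j$. The acceptance probability tends to one. There are at most $2^{NH(p)+o(N)}$ accepted strings, where $H(p)$ is the Shannon entropy. For each of them,
\[
\norm{T_m(E_{j_1}\otimes\cdots\otimes E_{j_N})}_\infty
=2^{N\sum_jp_j\log\norm{T_m(E_j)}_\infty+o(N)},
\]
uniformly in the string. By the triangle inequality, $\mc{R}$ contains the vector with coordinates
\[
r_m=\frac1b\sum_{j:p_j>0}p_j\log\frac{p_j}{\norm{T_m(E_j)}_\infty}.
\]
Optimizing over the POVM and $b$ gives $\sup_{r\in\mc{R}}\theta\cdot r\geq L_\theta^\infty(\rho)$.

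Conversely, take $r\in\mc{R}$, with tests $X_n$ and acceptance probabilities $p_n\to1$. By~\eqref{eq:norms}, $\norm{T_m(I-X_n)}_\infty\leq\Delta^{n/2}$. The POVM $(X_n,I-X_n)$ thus gives
\[
L_\theta(\rho^{\otimes n})\geq-1+p_n\big(n\,\theta\cdot r-o(n)\big)-(1-p_n)\frac n2\log\Delta .
\]
Dividing by $n$ and taking the limit shows that $L_\theta^\infty(\rho)\geq\theta\cdot r$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
If $\nu=0$, then some cut is PPT. Concentrating $\theta$ on that cut in~\eqref{eq:logneg} gives $R_\star(\rho)=0$, and Theorem~\ref{thm:converse} gives $\EP(\rho)=0$.

Suppose that $\nu>0$, and fix a cut $m$. Let $J$ project onto the negative eigenspace of $T_m(\rho)$, and set
\[
E_\pm\coloneqq\frac12\Big(I\mp\frac{T_m(J)}{\sqrt\Delta}\Big),\qquad
\eta\coloneqq\frac{\nu}{2\sqrt\Delta}.
\]
Since $\norm{J}_2\leq\sqrt\Delta$, the pair $(E_+,E_-)$ and all of its partial transposes are POVMs. Moreover, $\Tr[E_+\rho]\geq\frac12+\eta$.

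Measure this POVM on each of $n$ copies, and let $X_n$ accept if the frequency of $+$ is at least $\frac12+\eta-n^{-1/3}$. Then $\Tr[X_n\rho^{\otimes n}]\to1$. For every cut $m'$, the operator $T_{m'}(X_n)$ describes the same event for the transposed POVM, so its norm is at most one.

For the chosen cut, $T_m(E_+)\leq I/2$. In a product eigenbasis, each eigenvalue of $T_m(X_n)$ is thus a tail probability for independent Bernoulli variables with means at most $1/2$. For large $n$, Hoeffding's inequality gives
\[
\norm{T_m(X_n)}_\infty\leq e^{-2n(\eta-n^{-1/3})^2}\leq2^{-2n\eta^2+o(n)} .
\]
Hence the set $\mc{R}$ of Appendix~\ref{app:exact} contains the vector with entry $2\eta^2$ at $m$ and zero elsewhere. Averaging these $M$ vectors and applying~\eqref{eq:region} gives
\[
\EP(\rho)\geq\frac{2\eta^2}{M}=\frac{\nu^2}{2M\Delta}\geq\frac{\nu^2}{2^k\Delta}.
\]
By Theorem~\ref{thm:converse}, $R_\star(\rho)$ is positive as well.
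\end{proof}

\section{Proof of Theorem~\ref{thm:cone}}\label{app:cone}

\begin{proof}
We first treat the indicator function $1_{\mc{U}}$ of a nonempty set $\mc{U}$ of groupings that is upward closed under $\preceq$. Take $\ell=1$. For each $Q\in\mc{U}$, introduce a separate set of edges $\mc{E}_Q$, with one edge for every pair of parties lying in a common block of $Q$. Let $c_Q$ be the indicator vector of $\mc{E}_Q$. Let $C$ be spanned by the vectors $(1,c_Q)$ with $Q\in\mc{U}$, and write $\rho_{\mc{U}}\coloneqq\rho_C$.

If $P\in\mc{U}$, then $(1,c_P)\in C_P$, so $\ell_P=1$. If $P\notin\mc{U}$, then no $Q\in\mc{U}$ satisfies $Q\preceq P$. Each $\mc{E}_Q$ then contains an edge that joins different blocks of $P$. Since the sets $\mc{E}_Q$ are disjoint, every nonempty sum of generators has $|c|_P\geq1$, so $\ell_P=0$. In both cases $\ell_P=1_{\mc{U}}(P)$.

Let $\theta(P)$ be uniform on the cuts of $P$. Lemma~\ref{lem:code} gives
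\begin{equation}\label{eq:gadget}
R_{\theta(P)}(\rho_{\mc{U}};P)\leq\log\big(2^{1_{\mc{U}}(P)}+2^{|\mc{U}|}q^{-1/2}\big).
\end{equation}
The right side tends to $1_{\mc{U}}(P)$ as $q\to\infty$.

Now let $f$ be general. If $f=0$, take a product state. Otherwise, the superlevel sets of $f$ are upward closed, so $f$ is a finite sum $\sum_ia_i1_{\mc{U}_i}$ of the above indicators. By repeating sets if necessary, we may assume that $0<a_i\leq1$. Put $\rho\coloneqq\bigotimes_i\omega_i$, where
\[
\omega_i\coloneqq a_i\,\rho_{\mc{U}_i}\otimes\op{1}{1}+(1-a_i)\,\pi_i\otimes\op{0}{0}.
\]
Here $\pi_i$ is maximally mixed, and the first party holds the flag.

The first party announces the flags, and the blocks run the protocol of Lemma~\ref{lem:code} whenever a flag equals one. The law of large numbers gives $\EL(\rho;P)\geq f(P)$. For the upper bound, $R_\theta$ vanishes on product states and does not increase when a local flag is appended. Its subadditivity and convexity (Theorem~\ref{thm:properties}) give
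\[
R_\star(\rho;P)\leq R_{\theta(P)}(\rho;P)\leq\sum_ia_iR_{\theta(P)}(\rho_{\mc{U}_i};P).
\]
By~\eqref{eq:gadget}, this is at most $f(P)+\ep$ for all $P$ once $q$ is large enough.

By Theorem~\ref{thm:converse}, all three rates lie between $\EL(\rho;P)$ and $R_\star(\rho;P)$. Every nonnegative monotone function therefore belongs to the closure of each set of rate vectors. The reverse inclusion holds because the rates are nonnegative and monotone, and these are closed conditions.
\end{proof}

\section{Proof of Proposition~\ref{prop:sdp}}\label{app:sdp}

\begin{proof}
The constraints~\eqref{eq:sdp} imply $N_\theta(Y_g)\leq z_g\prod_mg_m^{\theta_m}$. Hence $\mc{T}_{\theta,\delta}\subseteq\mc{T}_\theta$, which proves the first inequality in~\eqref{eq:approx}.

For the second, take $\tau\in\mc{T}_\theta$ and $\eta>0$. Choose a decomposition $\tau=\sum_jY_j$ into nonzero Hermitian operators with $\sum_jN_\theta(Y_j)\leq1+\eta$. By~\eqref{eq:norms}, each ratio $\norm{T_m(Y_j)}_1/\norm{Y_j}_2$ lies in $[1,\sqrt\Delta]$. Round these ratios up to obtain $g(j)\in G$, and set
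\[
Y_g\coloneqq\sum_{j:g(j)=g}Y_j,\qquad z_g\coloneqq\sum_{j:g(j)=g}\norm{Y_j}_2 .
\]
Then $\norm{T_m(Y_g)}_1\leq z_gg_m$ and
\[
\sum_gz_g\prod_mg_m^{\theta_m}\leq(1+\delta)(1+\eta).
\]
Taking $Y^\pm_{g,m}$ to be the positive and negative parts of $T_m(Y_g)$ and rescaling shows that $\tau/[(1+\delta)(1+\eta)]\in\mc{T}_{\theta,\delta}$. The rescaling increases $D(\rho\|\tau)$ by $\log[(1+\delta)(1+\eta)]$. Let $\eta\downarrow0$ and optimize over $\tau$.

Finally, for $Y\neq0$,
\[
\log\frac{N_\theta(Y)}{N_{\theta'}(Y)}=\sum_m(\theta_m-\theta'_m)\log\frac{\norm{T_m(Y)}_1}{\norm{Y}_2}.
\]
Each logarithm on the right lies in $[0,\frac12\log\Delta]$, and the positive coefficients sum to $\frac12\norm{\theta-\theta'}_1$. Hence $\norm{\cdot}_\theta\leq\Delta^{\norm{\theta-\theta'}_1/4}\norm{\cdot}_{\theta'}$. Rescaling feasible operators and then exchanging $\theta$ and $\theta'$ proves~\eqref{eq:lipschitz}.
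\end{proof}

\end{document}
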